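\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\A{\mathsf{A}}
\def\D{\mathsf{D}}
\def\Psf{\mathsf{P}}
\def\defn{\,\triangleq\,}
\def\fix{\mathsf{fix}}
\def\prox{\mathsf{prox}}
\def\dist{\mathsf{dist}}
\def\conv{\mathsf{conv}}
\def\tr{\mathsf{tr}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large Plug-and-Play Can Need Far Fewer Random Measurements\\ Than Any Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) algorithms are known to converge for averaged denoisers that are not proximal operators. This paper asks whether that freedom can reduce the number of measurements needed for reconstruction. We compare firmly nonexpansive denoisers with arbitrary convex regularizers on noiseless linear measurements. Both may be tailored to the set of images, but both are fixed before the measurements are drawn. For subsampling of an orthonormal basis in even dimension $n\geq10$, we construct $n$ images that PnP recovers exactly from a constant number of random samples, while every convex regularizer needs order $n$ samples for one of them. For Gaussian measurements, we construct a finite set, in dimension polynomial in $m$, whose elements PnP recovers simultaneously from $m$ measurements, while every convex regularizer needs order $m^2$. Both lower bounds persist when an inverse-polynomial error is allowed. We also prove a converse for exact recovery of one image at a time from Gaussian measurements. There, every firmly nonexpansive denoiser is matched by a single convex regularizer, up to a universal factor and an additive term that is doubly logarithmic in the size of the denoiser's residual.
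\end{abstract}

\section{Introduction}

A basic task in computational imaging is to determine an image $x\in\R^n$ from $m<n$ linear measurements $y=Hx$. The classical approach computes
\begin{equation}
\label{Eq:Variational}
\widehat x\in\mathop{\mathsf{arg\,min}}_{x'\in\R^n}\ \{d(x')+r(x')\},
\end{equation}
where $d$ enforces agreement with the data and $r$ is a convex regularizer. The quality of $r$ is commonly judged by the number of random measurements that it needs~\cite{CRPW,ALMT}.

Proximal algorithms for~\eqref{Eq:Variational} access $r$ only through a denoising step. Plug-and-play priors (PnP), introduced by Venkatakrishnan \emph{et al.}~\cite{VBW}, put a general denoiser in that step. The first convergence theory required the denoiser to have a symmetric Jacobian and to be nonexpansive~\cite{Sreehari}, which makes it the proximal operator of a convex function. Sun, Wohlberg, and Kamilov~\cite{SWK} showed that symmetry is unnecessary, and analyzed batch and online PnP algorithms for averaged denoisers. Firmly nonexpansive denoisers, which are the averaged denoisers closest to proximal operators, can now be learned from data~\cite{PRTW}.

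Convergence theory does not say whether anything is gained by leaving the class of proximal operators. There are reasons for doubt. PnP with an averaged denoiser still has a convex set of solutions, and learned convex regularizers compete well with averaged denoisers in experiments~\cite{Goujon}. To establish a gain, one has to rule out \emph{every} convex regularizer, including those designed for the images at hand with unlimited computation. This paper does so for the number of measurements, and also identifies a regime in which little can be gained. Throughout, the data are noiseless, the denoiser is firmly nonexpansive, and neither prior may depend on the realization of $H$. The contributions are the following.
\begin{itemize}
\item For subsampled orthonormal measurements in even dimension $n\geq10$, we construct $n$ images and a denoiser for which two well-placed samples, or a constant number of random samples, give exact recovery. Every convex regularizer fails on one of these images even from a suitable set of $n-2$ samples, and needs order $n$ random samples. When each measurement is a sufficiently large block, the failure of exact recovery extends to almost all images of a product set.

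\item For Gaussian measurements, we construct a finite set whose elements PnP recovers simultaneously from $m$ measurements. Every convex regularizer needs order $m^2$ measurements for the same guarantee.

\item We show that the word ``simultaneously'' is essential. Every firmly nonexpansive denoiser has a convex counterpart with the following property. If PnP recovers an image exactly from $m$ Gaussian measurements with probability at least $1/2$, then the counterpart recovers it from $O(m+\ell)$ measurements, where $\ell$ is doubly logarithmic in the size of the denoiser's residual at that image.
\end{itemize}

\section{Background}

This section fixes the two notions of recovery that we compare and reviews related results. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. Gaussian vectors and matrices have independent standard normal entries unless stated otherwise.

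\subsection{Convex regularization}

A \emph{regularizer} is a proper, lower semicontinuous, convex function $r:\R^n\to(-\infty,+\infty]$.

\begin{definition}
The regularizer $r$ \emph{recovers} $x$ from $H$ if $r(x)<r(x')$ for all $x'\neq x$ with $Hx'=Hx$. It \emph{misses} $x$ from $H$ at accuracy $\eta\geq0$ if there is a point $\widetilde x$ such that
$$H\widetilde x=Hx,\qquad \|\widetilde x-x\|>\eta,\qquad r(\widetilde x)\leq r_\eta(x)\defn\min_{\|x'-x\|\leq\eta}r(x').$$
\end{definition}

\noindent
Missing at accuracy $0$ is the negation of recovery. A miss cannot be repaired by tuning $d$. Suppose that $d$ attains its minimum on all of $\{x':Hx'=y\}$, as least squares does for every weight. If~\eqref{Eq:Variational} has a minimizer within distance $\eta$ of $x$, then $\widetilde x$ is a minimizer too. A miss also persists when rows of $H$ are deleted.

For a given regularizer, the number of Gaussian measurements is governed by the size of its descent cone, as shown by Chandrasekaran \emph{et al.}~\cite{CRPW} and Amelunxen \emph{et al.}~\cite{ALMT}. Less is known about the best regularizer. Traonmilin \emph{et al.}~\cite{TGV} study optimal convex regularizers for low-dimensional models. Oymak \emph{et al.}~\cite{Oymak} show that combinations of norms can be far from optimal for simultaneously structured signals. Celentano and Montanari~\cite{CM} and Tan \emph{et al.}~\cite{TYR} give asymptotic lower bounds on the error of convex penalties. The benchmarks in these lower bounds are nonconvex or Bayesian methods. Our benchmark is a globally convergent monotone operator method.

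\subsection{Denoisers as priors}

A denoiser $\D:\R^n\to\R^n$ is \emph{firmly nonexpansive}, or $1/2$-averaged, if $2\D-I$ is $1$-Lipschitz. Every proximal operator has this property.

\begin{definition}
The denoiser $\D$ \emph{recovers} $x$ from $H$ if $x$ is the one and only point $\widehat x$ that satisfies
\begin{equation}
\label{Eq:PnP}
H\widehat x=Hx\quad\text{and}\quad \widehat x=\D(\widehat x+H^\T u)\ \text{ for some } u.
\end{equation}
\end{definition}

\noindent
These are the fixed-point equations of PnP-ADMM when $d$ is the indicator function of $\{x':Hx'=y\}$. For firmly nonexpansive $\D$, that algorithm is Douglas--Rachford splitting, and it converges to a solution of~\eqref{Eq:PnP} whenever one exists~\cite{EB}. For $\D=\prox_r$, equation~\eqref{Eq:PnP} is the optimality condition for minimizing $r$ subject to the data. The batch and online algorithms of~\cite{SWK} instead seek the fixed points of
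\begin{equation}
\label{Eq:P}
\Psf(x')\defn\D\big(x'-\gamma H^\T(Hx'-y)\big),\qquad \gamma>0.
\end{equation}
Our constructions control these points as well.

Recovery guarantees for denoiser-based methods include those of Metzler \emph{et al.}~\cite{MMB} for message passing, of Liu \emph{et al.}~\cite{Liu} under a restricted eigenvalue condition, and of Gavaskar \emph{et al.}~\cite{GAC} for linear denoisers. These works do not compare PnP with the best convex regularizer.

The distinction that we exploit is classical. Firmly nonexpansive denoisers correspond to monotone operators, and proximal operators to cyclically monotone ones~\cite{Rockafellar,BC}. Informally, a regularizer ranks all images, whereas a denoiser only compares them in pairs, and its preferences may form cycles. A combinatorial version of this distinction separates LP-type problems from the violator spaces of G\"artner \emph{et al.}~\cite{GMRS}.

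\section{Subsampled Measurements}

We begin with the rules of the comparison and with two criteria that are used in both of our separations. The required facts from convex analysis and probability are collected in Appendix~\ref{Sec:Prelims}.

\begin{assumption}
\label{As:Rules}
Denoisers and regularizers are compared under the following conditions:
\begin{enumerate}[label=(\alph*)]
\item The data are $y=Hx$, where $x$ belongs to a set $S$.
\item The denoiser is firmly nonexpansive and the regularizer is convex.
\item Both may depend on $S$ and on the distribution of $H$, but not on the realization of $H$.
\end{enumerate}
\end{assumption}

\noindent
Condition (c) expresses the separation of prior and forward model on which PnP is built. It cannot be dropped. If $H$ is known and is injective on a finite set $S$, then the convex envelope of the values $\|Hx\|^2$, $x\in S$, recovers all of $S$.

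The first criterion builds a denoiser from pairwise comparisons.

\begin{proposition}
\label{Prop:Build}
Let $S\subset\R^n$ be finite, and let $K_x$, $x\in S$, be nonempty compact sets such that
\begin{equation}
\label{Eq:Pairwise}
(a-a')^\T(x-x')>0\quad\text{for all } x\neq x' \text{ in } S,\ a\in K_x,\ a'\in K_{x'}.
\end{equation}
There are $\varrho>0$ and firmly nonexpansive denoisers $\D_\sigma$, $\sigma>0$, with the following properties whenever $x\in S$ and $H^\T u\in K_x$.
\begin{enumerate}[label=(\alph*)]
\item $\D_\sigma$ recovers $x$ from $H$.
\item For $\D=\D_\sigma$ and any data $y=Hx+\varepsilon$, the set $\fix(\Psf)$ is nonempty, and its elements satisfy
$$\|\widehat x-x\|\leq\frac{\|\sigma u-\gamma\varepsilon\|^2}{4\gamma\sigma\varrho}.$$
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:Build}.
\end{proof}

\noindent
By part (b), the fixed points of~\eqref{Eq:P} have error $O(\sigma)$ without noise, and error $O(\|\varepsilon\|)$ when $\sigma$ is proportional to $\|\varepsilon\|$. The second criterion says that a regularizer misses an image whose measurements are surrounded by those of images ranked at least as well.

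\begin{proposition}
\label{Prop:Miss}
Let $r$ be a regularizer, and let $S'$ be a finite set with $r_\eta(x')\leq r_\eta(x)$ for all $x'\in S'$. Suppose that $\dist(x,\conv\,S')>2\eta$ and that $\conv(HS')$ contains the closed ball of radius $\eta\|H\|$ around $Hx$. Then $r$ misses $x$ from $H$ at accuracy $\eta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:Miss}.
\end{proof}

Now fix a real orthogonal $n\times n$ matrix, such as the identity or a discrete cosine transform, and index its rows by the cycle $\Z_n$. For nonempty $\Omega\subseteq\Z_n$, let $H_\Omega$ consist of the rows in $\Omega$. We call $\Omega$ \emph{spread} if, going around the cycle, each of its elements is followed by another one within $n/2$ steps. Two antipodal indices form a spread set.

\begin{proposition}
\label{Prop:Sub}
For every even $n\geq10$, there are a set $S=\{x_s:s\in\Z_n\}\subset\R^n$ and a firmly nonexpansive denoiser $\D$ with the following properties.
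\begin{enumerate}[label=(\alph*)]
\item $\D$ recovers every element of $S$ from $H_\Omega$, for every spread $\Omega$.
\item For every regularizer $r$, there is an index $s$ such that $r$ misses $x_s$ from $H_\Omega$ at accuracy $n^{-7}$ whenever $s,s+1\notin\Omega$.
\end{enumerate}
If $\Omega$ consists of $m$ independent uniform indices, then $\D$ recovers all of $S$ with probability at least $1-m2^{1-m}$, whereas $r$ misses $x_s$ with probability at least $1-2m/n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:Sub}.
\end{proof}

\noindent
Thus $12$ random samples give PnP a success probability above $0.99$ in every such dimension. A regularizer needs at least $n/4$ samples to reach probability $1/2$ on each image. In the measurement basis, the images are the cyclic shifts of one pulse, whose entries are within $n^{-2}$ of an exponential ramp with values in $[1,2)$.

Proposition~\ref{Prop:Sub} exhibits one failing image for each regularizer. In applications such as the diffraction tomography of~\cite{SWK}, each measurement is a block of values. With blocks, the failure becomes typical.

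\begin{corollary}
\label{Cor:Most}
For every even $n\geq10$ and every $\delta>0$, there is an integer $K$ with the following property. Consider the $n\times K$ images whose columns belong to $S$, and apply $H_\Omega$ to each column.
\begin{enumerate}[label=(\alph*)]
\item The columnwise application of $\D$ recovers all these images from every spread $\Omega$.
\item For every regularizer $r$ on $\R^{n\times K}$, all but a fraction $\delta$ of the images have an index $s$ such that $r$ does not recover the image whenever $s,s+1\notin\Omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{Sec:Sub}.
\end{proof}

\noindent
The regularizer may couple the columns arbitrarily. The corollary concerns exact recovery only, and the value of $K$ supplied by its proof is enormous.

\section{Gaussian Measurements}

We next consider Gaussian matrices, for which there are no special rows that a random draw can omit. Here the answer depends on whether one matrix must serve all images. If it must, PnP can be quadratically better.

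\begin{proposition}
\label{Prop:All}
There are universal constants $c>0$ and $m_0$ with the following property. For every $m\geq m_0$, there are a dimension $n\leq2m^{14}$, a finite set $S\subset\R^n$, and a firmly nonexpansive denoiser $\D$ such that:
\begin{enumerate}[label=(\alph*)]
\item If $H$ is Gaussian with $m$ rows, then, with probability at least $1-e^{-cm}$, $\D$ recovers every element of $S$ from $H$.
\item If $r$ is any regularizer and $H$ is Gaussian with at most $cm^2$ rows, then, with probability at least $1-e^{-cm}$, $r$ misses some element of $S$ from $H$ at accuracy $1/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:All}.
\end{proof}

\noindent
The cardinality and the diameter of this set are exponential in a power of $m$. The missed image in part (b) depends on $H$, and our last result explains why.

Define the set of residuals of $\D$ at $x$ as
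$$\A(x)\defn\{a\in\R^n:\D(x+a)=x\}.$$
It is nonempty whenever $x$ is recovered from some matrix. In that case, set
$$\ell(x)\defn\log\big(1+|\log\dist(0,\A(x))|\big)\quad\text{if }\D(x)\neq x,\qquad \ell(x)\defn0\quad\text{if }\D(x)=x.$$

\begin{proposition}
\label{Prop:Each}
There is a universal constant $C$ such that every firmly nonexpansive denoiser $\D$ on $\R^n$ admits a regularizer $r$ with the following property. Let $x\in\R^n$ and $m\geq1$, and suppose that $\D$ recovers $x$ from a Gaussian matrix with $m$ rows with probability at least $1/2$. Then, for every
$$M\geq C\,(m+\ell(x)),$$
$r$ recovers $x$ from a Gaussian matrix with $M$ rows with probability at least $1-e^{-M/8}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:Each}.
\end{proof}

\noindent
One regularizer serves all $x$ and all $m$, and no structure is assumed of the set of recoverable images. The term $\ell(x)$ exceeds $m$ only if the smallest residual is doubly exponentially large or small in $m$. That residual has norm at least $\|x-\D(x)\|$, and it is bounded above for the bounded denoisers of Chan \emph{et al.}~\cite{Chan}. The proof also shows that the two notions of Gaussian recovery differ on one and the same set.

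\begin{corollary}
\label{Cor:Same}
For the set $S$ constructed for Proposition~\ref{Prop:All}, some regularizer recovers each fixed $x\in S$ from $M\geq Cm$ Gaussian measurements with probability at least $1-e^{-M/8}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{Sec:Each}.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{As:Rules}, denoisers that are not proximal operators can save measurements while retaining global convergence. The saving can be from order $n$ to a constant for subsampled data, and from order $m^2$ to $m$ for simultaneous recovery from Gaussian data. For exact recovery of a single image from Gaussian data, it is at most a constant factor and a doubly logarithmic term. The separating examples are constructed for the purpose, and we make no claim about natural images or about any particular trained denoiser. It remains open whether the quadratic gap is the largest possible and whether $\ell(x)$ can be removed. Proposition~\ref{Prop:Each} also does not address inexact recovery or $\theta$-averaged denoisers with $\theta>1/2$.

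\section{Appendix}

\subsection{Preliminaries}
\label{Sec:Prelims}

We use the following published results. Below, $g$ is a Gaussian vector in $\R^n$, with law $\mu$ and density $\phi$.

\paragraph{Monotone operators~\cite{BC}.}
A set-valued map $\A$ is monotone if $(a-a')^\T(x-x')\geq0$ for all $a\in\A(x)$ and $a'\in\A(x')$. Every monotone map has a maximal monotone extension. A maximal monotone map has a closed graph and closed convex values, and it remains maximal monotone after the addition of a monotone affine map. The firmly nonexpansive maps on $\R^n$ are exactly the resolvents $(I+\A)^{-1}$ of maximal monotone maps, and their fixed-point sets are closed and convex. The normal cone map of a nonempty closed convex set is maximal monotone. By Moreau's theorem~\cite{Moreau}, proximal operators are exactly the $1$-Lipschitz gradients of convex functions. This class is closed under locally uniform limits.

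\paragraph{Gaussian concentration~\cite{DS}.}
If $F$ is $1$-Lipschitz, then $F(g)$ has variance at most $1$, so its mean is within $1$ of every median. It deviates from its mean by more than $s$ in a given direction with probability at most $e^{-s^2/2}$. In particular, if $\mu(E)\geq\alpha$, then
\begin{equation}
\label{Eq:Blowup}
\dist(g,E)\leq\sqrt{2\log(1/\alpha)}+s\quad\text{with probability at least }1-e^{-s^2/2}.
\end{equation}
The singular values of a $p\times q$ Gaussian matrix with $p\geq q$ lie within $\sqrt q+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$.

\paragraph{Gordon's inequalities~\cite{Gordon}.}
Let $\mathcal T$ be a nonempty closed set of unit vectors, and let $w(\mathcal T)\defn\E\max_{v\in\mathcal T}g^\T v$. For a Gaussian matrix $H$ with $m$ rows,
\begin{equation}
\label{Eq:Gordon}
\E\min_{v\in\mathcal T}\|Hv\|\geq\sqrt{m/2}-w(\mathcal T),\qquad
\E\min_{\|u\|=1}\max_{v\in\mathcal T}u^\T Hv\geq w(\mathcal T)-\sqrt m.
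\end{equation}
Here we have used that the mean norm of a Gaussian vector in $\R^m$ lies in $[\sqrt{m/2},\sqrt m]$.

\paragraph{Optimal transport.}
Given distinct points $x_1,\dots,x_N$ and a vector $f\in\R^N$, define the cells
\begin{equation}
\label{Eq:Cells}
C_i(f)\defn\{b\in\R^n: b^\T x_i-f_i\geq b^\T x_k-f_k\ \text{ for all }k\}.
\end{equation}
They partition $\R^n$ up to null sets. For every positive probability vector $p$, some $f$ gives $\mu(C_i(f))=p_i$ for all $i$~\cite{Brenier,AHA}.

If $C$ is a closed convex set with $\mu(C)>0$, then there is a gradient $T$ of a convex function that transports $\mu$ to $\mu(\cdot\mid C)$~\cite{Brenier}. By Caffarelli's contraction theorem~\cite{Caffarelli,CP}, $T$ is $1$-Lipschitz. By~\cite{McCann}, almost everywhere,
\begin{equation}
\label{Eq:MA}
\phi(T(g))\det\nabla T(g)=\mu(C)\,\phi(g),\quad\text{and hence}\quad 0\prec\nabla T(g)\preceq I.
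\end{equation}

\paragraph{Density Hales--Jewett theorem~\cite{FK}.}
A combinatorial line in $\Z_n^K$ is a set of $n$ words obtained by fixing the letters outside a nonempty set of positions and placing a common letter $s\in\Z_n$ in all those positions. For every $n$ and $\delta>0$, there is a $K$ such that every subset of $\Z_n^K$ of density at least $\delta$ contains a combinatorial line.

\subsection{Proof of Proposition~\ref{Prop:Build}}
\label{Sec:Build}

By compactness, there is a $\varrho>0$ such that~\eqref{Eq:Pairwise} still holds after each $K_x$ is enlarged by a ball of radius $\varrho$. Extend the enlarged sets to a maximal monotone map $\A$, and set $\D_\sigma\defn(I+\sigma\A)^{-1}$.

Let $H^\T u\in K_x$. Then $H^\T u+v\in\A(x)$ for all $\|v\|\leq\varrho$. Choosing $v$ along $x'-x$ and using monotonicity gives
\begin{equation}
\label{Eq:Sharp}
(a'-H^\T u)^\T(x'-x)\geq\varrho\|x'-x\|\quad\text{for all } x' \text{ and all } a'\in\A(x').
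\end{equation}
The second equation in~\eqref{Eq:PnP} says that $\A(\widehat x)$ meets the range of $H^\T$. Hence $x$ is a solution. For any solution $x'$, taking $a'$ in that range makes the left side of~\eqref{Eq:Sharp} vanish, so $x'=x$. This proves (a).

The fixed points of $\Psf$ are the zeros of the maximal monotone map $\mathsf B(x')\defn\sigma\A(x')+\gamma H^\T(Hx'-y)$. For $b\in\mathsf B(x')$ and $\Delta=x'-x$, inequality~\eqref{Eq:Sharp} gives
$$b^\T\Delta\geq\sigma\varrho\|\Delta\|+(\sigma u-\gamma\varepsilon)^\T H\Delta+\gamma\|H\Delta\|^2\geq\sigma\varrho\|\Delta\|-\frac{\|\sigma u-\gamma\varepsilon\|^2}{4\gamma}.$$
The bound in (b) therefore holds whenever $b^\T\Delta\leq0$, and in particular at every zero. It also holds at the points $x^k=(I+k\mathsf B)^{-1}(x)$, because $(x-x^k)/k\in\mathsf B(x^k)$. These points thus have a cluster point as $k\to\infty$, which is a zero since the graph of $\mathsf B$ is closed.

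\subsection{Proof of Proposition~\ref{Prop:Miss}}
\label{Sec:Miss}

Replace each $x'\in S'$ by a minimizer of $r$ on the ball of radius $\eta$ around $x'$, and call the resulting set $S''$. For every vector $u$,
$$\max_{x''\in S''}u^\T Hx''\geq\max_{x'\in S'}u^\T Hx'-\eta\|H\|\|u\|\geq u^\T Hx.$$
Hence $Hx=H\widetilde x$ for some $\widetilde x\in\conv\,S''$. Convexity gives $r(\widetilde x)\leq r_\eta(x)$. Since $\widetilde x$ is within $\eta$ of $\conv\,S'$, we also have $\|\widetilde x-x\|>\eta$.

\subsection{Proof of Proposition~\ref{Prop:Sub} and Corollary~\ref{Cor:Most}}
\label{Sec:Sub}

All notions involved are invariant under orthogonal changes of variables, so we may assume that $H_\Omega$ samples coordinates.

\paragraph{The images.}
Let $\rho=2^{1/n}$, and let $V$ be the matrix with columns $v_s$ given by $v_s[i]=\rho^{(s-i)\bmod n}$. Since $\rho^n-1=1$,
\begin{equation}
\label{Eq:Ramp}
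\rho v_{s-1}-v_s=e_s.
\end{equation}
In particular, $V$ is invertible and $\|V^{-1}\|\leq1+\rho$. Define a doubly stochastic circulant matrix $Q$ by $Qe_s=(e_{s+1}+\rho e_{s-1})/(1+\rho)$. Then~\eqref{Eq:Ramp} gives $V(Q-I)e_s=(e_s-e_{s+1})/(1+\rho)$.

We perturb $V$ slightly in order to make the lower bound robust. Let $\beta=n^{-5}$ and $U=\mathbf 1\mathbf 1^\T/n$, and set
$$\Pi\defn(1-\beta)Q+\beta U,\qquad B\defn\beta\big(I-(1-\beta)Q\big)^{-1}(I-U),\qquad X\defn V(I-B).$$
The images $x_s$ are the columns of $X$. On $\mathbf 1^\perp$, the normal matrix $Q$ has eigenvalues with real part at most $\cos(2\pi/n)\leq1-8/n^2$. Therefore
\begin{equation}
\label{Eq:Norms}
\|B\|\leq n^{-3}/8\quad\text{and}\quad\|X^{-1}\|\leq3.
\end{equation}
Checking separately on $\mathbf 1$ and on $\mathbf 1^\perp$ shows that $(I-B)(\Pi-I)=(1-\beta)(Q-I)$. Hence
\begin{equation}
\label{Eq:Mixture}
X\Pi e_s=x_s+\frac{1-\beta}{1+\rho}\,(e_s-e_{s+1}).
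\end{equation}
In words, every image agrees with a mixture of all the images outside two coordinates.

\paragraph{Recovery by PnP.}
Fix $s$ and a spread set $\Omega$. Cut the cycle into arcs, each of which starts at an element of $\Omega$ and ends just before the next one. Every arc has at most $n/2$ points. Define $h\in\R^n$ as follows. On the arc that contains $s$, let $h[s+t]=-\rho^t$, where $t$ is the signed offset along the arc. On any other arc, starting at $j$, let $h[j+t]=-2\rho^t$.

Let $a=(V^\T)^{-1}h$. By~\eqref{Eq:Ramp}, $a[i]=\rho h[i-1]-h[i]$, which vanishes for $i\notin\Omega$. Thus $a$ is in the range of $H_\Omega^\T$. Let $K_{x_s}$ be the finite set of these vectors as $\Omega$ ranges over all spread sets.

The entries of $h$ have magnitude at most $3$, and
\begin{equation}
\label{Eq:Offset}
h[s]-h[s+t]\geq\rho^t-1\quad\text{for all }|t|\leq n/2.
\end{equation}
Indeed, offsets within the arc of $s$ have magnitude less than $n/2$, so equality holds on that arc. Elsewhere, the left side is at least $1$ and the right side is at most $\sqrt2-1$.

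Now let $s'=s+t$ with $1\leq|t|\leq n/2$, and take $a\in K_{x_s}$ and $a'\in K_{x_{s'}}$, possibly built from different sets $\Omega$. Applying~\eqref{Eq:Offset} twice gives
$$(a-a')^\T(v_s-v_{s'})\geq\rho^t+\rho^{-t}-2\geq(\log2)^2n^{-2}.$$
By~\eqref{Eq:Norms}, each entry of $X^\T a=h-B^\T h$ differs from the corresponding entry of $V^\T a=h$ by at most $\frac38n^{-5/2}$. The same holds for $a'$. Hence, for $n\geq10$,
$$(a-a')^\T(x_s-x_{s'})\geq(\log2)^2n^{-2}-\tfrac32n^{-5/2}>0.$$
Proposition~\ref{Prop:Build} now proves (a).

\paragraph{Failure of every regularizer.}
Let $\eta=n^{-7}$, choose $s$ to maximize $r_\eta(x_s)$, and let $S'=S\setminus\{x_s\}$. By~\eqref{Eq:Norms}, $\dist(x_s,\conv\,S')\geq1/3>2\eta$.

Suppose that $s,s+1\notin\Omega$, and let $w\in\R^\Omega$ satisfy $\|w\|\leq\eta$. Extend $w$ to $\widetilde w\in\R^n$ by placing $-\sum_iw[i]$ in coordinate $s$ and zeros in the remaining coordinates. Then $\|\widetilde w\|\leq\sqrt n\,\eta$. The entries of $X^{-1}\widetilde w$ have magnitude at most $3\sqrt n\,\eta\leq\beta/n$. They sum to zero, because $\mathbf 1^\T B=0$ and $\mathbf 1^\T V^{-1}=(\rho-1)\mathbf 1^\T$. Thus $\lambda\defn\Pi e_s+X^{-1}\widetilde w$ is a probability vector with $\lambda_s\leq2\beta/n<1$. By~\eqref{Eq:Mixture},
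$$H_\Omega X\lambda=H_\Omega x_s+w.$$
Removing the weight on $x_s$ shows that $H_\Omega x_s+w/(1-\lambda_s)\in\conv(H_\Omega S')$. The case $w=0$ shows that this hull contains $H_\Omega x_s$, so by convexity it contains $H_\Omega x_s+w$. Since $\|H_\Omega\|=1$, Proposition~\ref{Prop:Miss} proves (b).

\paragraph{Random samples.}
If $\Omega$ is not spread, then one of the $m$ indices is followed by $n/2$ positions that contain none of the others. This has probability at most $m2^{1-m}$. The probability that $\Omega$ meets $\{s,s+1\}$ is at most $2m/n$.

\paragraph{Proof of Corollary~\ref{Cor:Most}.}
The columnwise denoiser is firmly nonexpansive, and~\eqref{Eq:PnP} decouples over the columns. This gives (a).

For (b), identify the images with $\Z_n^K$, where $K$ is given by the density Hales--Jewett theorem. Suppose that the images without the stated property have density at least $\delta$. They then contain a combinatorial line $\{Y_s:s\in\Z_n\}$. Choose $s$ to maximize $r(Y_s)$, and let $\widetilde Y=\sum_t\Pi_{ts}Y_t$. Then $r(\widetilde Y)\leq r(Y_s)$. By~\eqref{Eq:Mixture}, the difference $\widetilde Y-Y_s$ is nonzero and is supported on rows $s$ and $s+1$. Hence $Y_s$ has the stated property, which is a contradiction.

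\subsection{Proof of Proposition~\ref{Prop:All}}
\label{Sec:All}

We take $c$ to be a sufficiently small universal constant, and then $m$ sufficiently large. Set
$$N=\lfloor m/4\rfloor-2,\quad M=\lfloor cm^2\rfloor,\quad n_1=m^{14},\quad n=N+2+n_1,\quad\kappa=\sqrt m/768,\quad\omega=m^{-5}.$$
We split a measurement matrix as $H=[H_0\ H_1]$, where $H_0$ has $N+2$ columns.

\paragraph{A cyclic configuration.}
For $k\in\Z_N$ and $\xi\in\{\pm1\}^{\Z_N}$, define $z_{k,\xi}\in\R^N$ by
$$z_{k,\xi}[i]\defn\Big(1-\frac{(k-i)\bmod N}{N}\Big)\xi_i.$$
These points are distinct and have two properties. First, for $k\neq k'$,
\begin{equation}
\label{Eq:Margin}
(\xi_ke_k-\xi'_{k'}e_{k'})^\T(z_{k,\xi}-z_{k',\xi'})\geq\frac{(k'-k)\bmod N}{N}+\frac{(k-k')\bmod N}{N}=1,
\end{equation}
while for $k=k'$ the left side equals $(\xi_k-\xi'_k)^2\geq0$. Second, let $\xi^\pm$ denote $\xi$ with its entry $k+1$ set to $\pm1$. Then
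\begin{equation}
\label{Eq:Drift}
\tfrac12(z_{k+1,\xi^+}+z_{k+1,\xi^-})-z_{k,\xi}=-\xi/N.
\end{equation}
Thus points with different $k$ can be compared with margin $1$, although every point is within $1/\sqrt N$ of a midpoint of two such points.

\paragraph{The images.}
Let $W_1,\dots,W_J$ be a finite $n_1^{-1/2}$-net, in the Frobenius norm, contained in the set of $n_1\times(N+2M)$ matrices with operator norm at most $2$. Denote the columns of $W_j$ by $w_{j,k}$ for $k\in\Z_N$, followed by $w'_{j,i}$ for $1\leq i\leq2M$.

A \emph{label} is a triple $(k,\xi,t)$ with $t\in\{\pm1,\dots,\pm2M\}$. For each label and each $j$, define
$$p=\Big(z_{k,\xi},\ \frac{t}{2M\sqrt N},\ Jj\Big),\qquad q=\Big(\xi_ke_k+\frac{z_{k,\xi}}{\sqrt N},\ \frac t{2M},\ \frac jJ\Big),$$
$$x=\Big(p,\ \frac{\kappa}{\sqrt{n_1}}\big(w_{j,k}+\omega w'_{j,|t|}\big)\Big),\qquad K_x=\Big\{(q,a_1):\|a_1\|\leq\frac{\sqrt{n_1}}{32\kappa}\Big\}.$$
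Let $S$ be the set of these points $x$. Those with a given $j$ form the $j$th \emph{copy}. Note that $\|q\|\leq3$.

\paragraph{Recovery by PnP.}
For two different choices of indices, $(q-q')^\T(p-p')$ is the sum of the left side of~\eqref{Eq:Margin} and
$$\frac{\|z_{k,\xi}-z_{k',\xi'}\|^2}{\sqrt N}+\frac{(t-t')^2}{4M^2\sqrt N}+(j-j')^2.$$
We compare this with the contribution of the last $n_1$ coordinates to~\eqref{Eq:Pairwise}, using that all columns of $W_j$ have norm at most $2$.
\begin{itemize}
\item If $k\neq k'$ or $j\neq j'$, the sum is at least $1$, and that contribution has magnitude at most $1/2$.
\item Otherwise, if $t\neq t'$, the sum is at least $\omega$, and that contribution has magnitude at most $\omega/4$.
\item If only $\xi$ differs, the sum is positive, and that contribution is zero.
\end{itemize}
Hence~\eqref{Eq:Pairwise} holds, and Proposition~\ref{Prop:Build} supplies a denoiser $\D$.

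Let $H$ have $m$ rows. With probability at least $1-4e^{-m/32}$, the smallest singular value of $H_0$ is at least $\sqrt m/4$ and $\|H_1\|\leq2\sqrt{n_1}$. On this event, for every $x\in S$, the vector $u=H_0(H_0^\T H_0)^{-1}q$ satisfies
$$H_0^\T u=q\quad\text{and}\quad\|H_1^\T u\|\leq2\sqrt{n_1}\cdot\frac{12}{\sqrt m}=\frac{\sqrt{n_1}}{32\kappa}.$$
Thus $H^\T u\in K_x$, which proves (a).

\paragraph{A label that is often ranked last.}
For (b), it suffices to consider exactly $M$ rows. Fix $r$ and let $\eta=1/n$. Assign to each $W_j$ the label of an image that maximizes $r_\eta$ in the $j$th copy.

Let $W$ be an $n_1\times(N+2M)$ matrix with independent $\mathcal N(0,1/n_1)$ entries. With probability at least $1/2$, it has norm at most $2$ and so lies within $n_1^{-1/2}$ of the net. There are $4MN2^N\leq e^M/2$ labels. Hence there is a label $(k,\xi,t)$ such that, with probability at least $e^{-M}$, $W$ lies within $n_1^{-1/2}$ of a net point with that label. Fix this label, which does not depend on $H$. By~\eqref{Eq:Blowup}, with probability at least $1-e^{-M/2}$,
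\begin{equation}
\label{Eq:Near}
\|W-W_j\|_F\leq4\sqrt{M/n_1}\quad\text{for some $W_j$ with label }(k,\xi,t).
\end{equation}

\paragraph{A copy adapted to $H$.}
Let $\Delta=(-\xi/N,\,-t/(2M\sqrt N),\,0)$, so that $\|\Delta\|\leq\sqrt{2/N}$. With probability at least $1-2e^{-M/2}$, we have $\|H_0\|\leq3\sqrt M$. Condition on such an $H_0$. Since $c$ is small, $\|H_0\Delta\|/\kappa\leq1/4$.

Define an $M\times(N+2M)$ matrix $Y$, with columns indexed like those of $W_j$, by
$$y'_i=\tfrac12e_i,\quad y'_{M+i}=-\tfrac12e_i\quad(1\leq i\leq M),\qquad y_k=\frac{H_0\Delta}{\kappa}-\omega y'_{|t|},\qquad y_{k'}=0\quad(k'\neq k).$$
Then $\|y_k\|\leq1/2$ and $YY^\T=y_ky_k^\T+I/2$, so $\|Y\|\leq1$. Let $G=H_1/\sqrt{n_1}$, let $\widetilde W$ be an independent matrix with $\mathcal N(0,1/n_1)$ entries, and set
$$W\defn G^\T Y+\widetilde W(I-Y^\T Y)^{1/2}.$$
The rows of $W$ are independent centered Gaussian vectors with covariance $I/n_1$, so~\eqref{Eq:Near} applies to $W$.

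Given $G$, the matrix $G\widetilde W$ has the law of $n_1^{-1/2}(GG^\T)^{1/2}$ times an $M\times(N+2M)$ Gaussian matrix, and $N+2M\leq3M$. The singular value bounds therefore show that, except with probability $O(e^{-M/2})$, we have $\|G\|\leq2$ and both $\|GG^\T-I\|$ and $\|G\widetilde W\|$ are $O(\sqrt{M/n_1})$. Combining this with~\eqref{Eq:Near}, except with probability $O(e^{-M/2})$, some $W_j$ with label $(k,\xi,t)$ satisfies
\begin{equation}
\label{Eq:Adapted}
\|GW_j-Y\|\leq C_0\sqrt{M/n_1}.
\end{equation}
Here $C_0$ and the implied constants are universal and do not depend on $c$.

\paragraph{Failure in that copy.}
Let $x$ be the image with label $(k,\xi,t)$ in this copy. Let $S'$ consist of the images in the same copy with labels $(k+1,\xi^\pm,t')$, for both signs and all $t'$. By the choice of the label, $r_\eta\leq r_\eta(x)$ on $S'$. Coordinate $k$ shows that $\dist(x,\conv\,S')\geq1/N>2\eta$.

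For $1\leq i\leq2M$, let $\bar x_i$ be the average of the four elements of $S'$ with $|t'|=i$. By~\eqref{Eq:Drift},
$$H(\bar x_i-x)=H_0\Delta+\kappa G\big(w_{j,k+1}-w_{j,k}+\omega w'_{j,i}-\omega w'_{j,|t|}\big).$$
Replacing $GW_j$ by $Y$ turns the right side into $\kappa\omega y'_i$. Hence, by~\eqref{Eq:Adapted},
$$\|H(\bar x_i-x)-\kappa\omega y'_i\|\leq4\kappa C_0\sqrt{M/n_1}\leq\frac{\kappa\omega}{4\sqrt M},$$
where the last step holds for $c\leq1/(16C_0)$. For every unit vector $u\in\R^M$, we have $\max_iu^\T y'_i\geq1/(2\sqrt M)$. It follows that $\conv(HS')$ contains the ball of radius $\kappa\omega/(4\sqrt M)\geq m^{-11/2}/3072$ around $Hx$. This radius exceeds $\eta\|H\|\leq3m^{-7}$ for large $m$. Proposition~\ref{Prop:Miss} shows that $r$ misses $x$, which proves (b).

\subsection{Proof of Proposition~\ref{Prop:Each} and Corollary~\ref{Cor:Same}}
\label{Sec:Each}

For a closed convex set $K$, let $\delta(K)\defn\E\,\dist(g,K)^2$, with $\delta(\emptyset)=\infty$. We first show that monotone maps can be replaced by a subdifferential at a constant cost in $\delta$. The change of variables in the proof adapts the transport arguments of McCann~\cite{McCann} and Talagrand~\cite{Talagrand}.

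\begin{proposition}
\label{Prop:Transport}
Let $\A_j$ be countably many maximal monotone maps, with weights $\pi_j>0$ such that $\sum_j\pi_j\leq1$. Let $S\subseteq\R^n$, and assign to each $x\in S$ an index $j(x)$ with $\A_{j(x)}(x)\neq\emptyset$. Then some regularizer $r$ satisfies
\begin{equation}
\label{Eq:Transport}
\delta(\partial r(x))\leq16\,\delta(\A_{j(x)}(x))+16\log(1/\pi_{j(x)})+1\quad\text{for all }x\in S.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a volume inequality.}
Let $C$ and $K$ be nonempty closed convex sets with $\mu(C)>0$, and let $E=(C+\sqrt2K)/2$. We claim that
\begin{equation}
\label{Eq:Volume}
\log\frac{\mu(E)}{\mu(C)}\geq\frac{\E[\|g\|^2\mid g\in C]-n}{4}+\frac{\delta(C)}{16}-\frac{3\delta(K)}4.
\end{equation}
Let $P_K$ be the projection onto $K$, let $g'$ be an independent Gaussian vector, and define
$$\alpha(g)\defn\sqrt2\,\E_{g'}P_K\Big(\frac{g+g'}{\sqrt2}\Big),\qquad v(g)\defn g-\alpha(g)=\sqrt2\,\E_{g'}R,\qquad R\defn(I-P_K)\Big(\frac{g+g'}{\sqrt2}\Big).$$
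The map $\alpha$ takes values in $\sqrt2K$. It is the gradient of a smooth convex function, with $0\preceq\nabla\alpha\preceq I$. Gaussian integration by parts gives $\nabla v=\sqrt2\,\E_{g'}[Rg'^\T]$. Bessel's inequality for the orthonormal functions $1,g'_1,\dots,g'_n$ then gives
\begin{equation}
\label{Eq:Bessel}
\E\|v\|^2+\E\|\nabla v\|_F^2\leq2\,\E\|R\|^2=2\delta(K).
\end{equation}

Let $T$ be the transport map in~\eqref{Eq:MA}, and let $F=(T+\alpha)/2$. This is a Lipschitz gradient of a convex function. It takes values in $E$, and $\nabla F\succ0$ almost everywhere. It is injective on the set where $\nabla F\succ0$, since the gradient of a convex function that takes equal values at two points is constant on the segment between them. The area formula and~\eqref{Eq:MA} give
\begin{equation}
\label{Eq:Area}
\mu(E)\geq\int\phi(F)\det\nabla F=\mu(C)\,\E\left[\frac{\phi(F)\det\nabla F}{\phi(T)\det\nabla T}\right].
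\end{equation}
Since $(\nabla T)^{-1}\succeq I$,
$$\frac{\det\nabla F}{\det\nabla T}=\det\frac{I+(\nabla\alpha)^{1/2}(\nabla T)^{-1}(\nabla\alpha)^{1/2}}2\geq\det\Big(I-\frac{\nabla v}2\Big)\geq\exp\Big(-\frac{\tr\nabla v}2-\frac{\|\nabla v\|_F^2}4\Big),$$
where we used $\log(1-s)\geq-s-s^2$ for $0\leq s\leq1/2$. We also have
$$\log\frac{\phi(F)}{\phi(T)}=\frac{\|T\|^2-\|\alpha\|^2}4+\frac{\|T-\alpha\|^2}8,\qquad\E\|\alpha\|^2=n-2\,\E\,\tr\nabla v+\E\|v\|^2.$$
Apply Jensen's inequality to~\eqref{Eq:Area}. The trace terms cancel, and~\eqref{Eq:Bessel} leaves
$$\log\frac{\mu(E)}{\mu(C)}\geq\frac{\E\|T\|^2-n}4+\frac{\E\|T-\alpha\|^2}8-\frac{\delta(K)}2.$$
Finally, $T(g)\in C$, so $\delta(C)\leq\E\|T-g\|^2\leq2\,\E\|T-\alpha\|^2+4\delta(K)$. This proves~\eqref{Eq:Volume}.

\emph{Step 2: finitely many images, on average.}
Take distinct $x_1,\dots,x_N\in S$, and write $j_i=j(x_i)$ and $K_i=\A_{j_i}(x_i)$. Given a positive probability vector $p$, choose $f$ such that the cells $C_i=C_i(f)$ in~\eqref{Eq:Cells} have measures $p_i$. Let $E_i=(C_i+\sqrt2K_i)/2$.

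For $b\in C_i$ and $b'\in C_k$, we have $(b-b')^\T(x_i-x_k)\geq0$. If $j_i=j_k$, the same holds for $K_i$ and $K_k$, and therefore for $E_i$ and $E_k$. Thus two sets $E_i$ with the same index $j_i$ are separated by a hyperplane and overlap in a null set. It follows that $\sum_i\pi_{j_i}\mu(E_i)\leq1$, and Jensen's inequality gives
$$\sum_ip_i\log\frac{\mu(E_i)}{p_i}\leq\sum_ip_i\log\frac1{\pi_{j_i}}.$$
The cells partition $\R^n$, so $\sum_ip_i\,\E[\|g\|^2\mid g\in C_i]=n$. Averaging~\eqref{Eq:Volume} therefore yields
\begin{equation}
\label{Eq:Average}
\sum_ip_i\,\delta(C_i(f))\leq\sum_ip_i\beta_i,\qquad\beta_i\defn16\,\delta(K_i)+16\log(1/\pi_{j_i}).
\end{equation}

\emph{Step 3: finitely many images, individually.}
The set $\{(f,b):b\in C_i(f)\}$ is convex, so $f\mapsto\delta(C_i(f))$ is convex. Hence
$$\mathcal U\defn\{h\in\R^N:\text{for some }f,\ h_i\geq\delta(C_i(f))\text{ for all }i\}$$
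is a nonempty, convex, upward closed subset of $[0,\infty)^N$. If its closure did not contain $\beta$, some nonzero $p\geq0$ would satisfy $\inf_{h\in\mathcal U}p^\T h>p^\T\beta$. This inequality survives the addition of a small positive constant to every entry of $p$, which contradicts~\eqref{Eq:Average}. Thus some $f$ has $\delta(C_i(f))\leq\beta_i+1$ for all $i$.

Let $r$ be the convex conjugate of $\psi(b)=\max_i(b^\T x_i-f_i)$. If $b\in C_i(f)$, then $x_i\in\partial\psi(b)$, and so $b\in\partial r(x_i)$. This proves~\eqref{Eq:Transport} on every finite subset of $S$.

\emph{Step 4: all images.}
For $x\in S$, let $\mathcal F_x$ be the set of proximal operators whose regularizers satisfy~\eqref{Eq:Transport} at $x$. Give proximal operators the topology of locally uniform convergence. Since $\partial r(x)=\{b:\prox_r(x+b)=x\}$, the quantity $\dist(g,\partial r(x))$ is a lower semicontinuous function of $\prox_r$. By Fatou's lemma, $\mathcal F_x$ is closed. Moreover,
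$$\|\prox_r(x)-x\|\leq\dist(0,\partial r(x))\leq\sqrt n+\sqrt{\delta(\partial r(x))},$$
so $\mathcal F_x$ is compact by the Arzel\`a--Ascoli theorem. By Step 3, finitely many of these sets always intersect. Hence they all have a common element.
\end{proof}

We now prove Proposition~\ref{Prop:Each}. The residual map $\A=\D^{-1}-I$ is maximal monotone. Use the maps $\A_j=2^j\A$ for $j\in\Z$, with weights $\pi_j=\frac14(2+|j|)^{-2}$. If $Z=\fix(\D)$ is nonempty, also use its normal cone map $\A_\infty$, with weight $1/2$. The weights sum to less than $1$.

Let $S$ be the set of images that satisfy the hypothesis for some $m\geq1$. For $x\in S$, let $m$ be the smallest such number. We will find an index $j(x)$ with
\begin{equation}
\label{Eq:Goal}
\delta(\A_{j(x)}(x))+\log(1/\pi_{j(x)})=O(m+\ell(x)).
\end{equation}

\paragraph{Cones met by the row space.}
Suppose that the range of $H^\T$ contains a nonzero element of a closed convex cone $\mathcal C$ with probability at least $1/2$. We claim that $\delta(\mathcal C)\leq5m$. This is clear if $\mathcal C=\R^n$. Otherwise, let $\mathcal T$ be the set of unit vectors in the polar cone, so that $\dist(g,\mathcal C)=\max(0,\max_{v\in\mathcal T}g^\T v)$.

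The min-max in~\eqref{Eq:Gordon} is a $1$-Lipschitz function of $H$, and it is nonpositive with probability at least $1/2$. Its mean is thus at most $1$, which gives $0\leq w(\mathcal T)\leq\sqrt m+1$. Therefore $\delta(\mathcal C)\leq w(\mathcal T)^2+1\leq5m$.

\paragraph{The case $\D(x)\neq x$.}
Let $a_0\neq0$ be the element of smallest norm in $\A(x)$, and let $\mathcal C$ be the closed cone generated by $\A(x)$. Recovery implies that the range of $H^\T$ meets $\A(x)$, so $\delta(\mathcal C)\leq5m$. The variable
$$\Lambda\defn\dist(g,\mathcal C)+1+|g^\T a_0|/\|a_0\|$$
has mean at most $5\sqrt m$, so $\Lambda\leq10\sqrt m$ with probability at least $1/2$. Choose $j=j(x)$ such that $10\sqrt m\leq2^j\|a_0\|<20\sqrt m$.

On the event $\Lambda\leq10\sqrt m$, take $\lambda\geq0$ and $a\in\A(x)$ with $\|g-\lambda a\|\leq\dist(g,\mathcal C)+1$. Since $a^\T a_0\geq\|a_0\|^2$, we have $\lambda\|a_0\|\leq\Lambda$, and hence $\lambda\leq2^j$. By convexity, $\lambda a+(2^j-\lambda)a_0\in\A_j(x)$. This point is within $30\sqrt m$ of $g$. Concentration then gives $\delta(\A_j(x))\leq(30\sqrt m+1)^2+1$. Since $|j|\leq|\log_2\|a_0\||+\log_2(20\sqrt m)$, the bound~\eqref{Eq:Goal} follows.

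\paragraph{The case $\D(x)=x$.}
Take $j(x)=\infty$. Every point of $Z\cap(x+\ker H)$ solves~\eqref{Eq:PnP}, so recovery implies that this intersection is $\{x\}$.

If $x$ is in the relative interior of $Z$, this forces $\dim Z\leq m$, and then $\delta(\A_\infty(x))=\dim Z\leq m$. Otherwise, on the event of recovery, $x+\ker H$ is disjoint from the relative interior of $Z$. Some hyperplane then contains $x+\ker H$ and has $Z$ on one side~\cite[Theorem 11.2]{Rockafellar}. Its outer normal is a nonzero element of $\A_\infty(x)$ in the range of $H^\T$, so $\delta(\A_\infty(x))\leq5m$. In both cases,~\eqref{Eq:Goal} holds.

\paragraph{Recovery by the regularizer.}
Proposition~\ref{Prop:Transport} and~\eqref{Eq:Goal} give one regularizer $r$ with $\delta(\partial r(x))=O(m+\ell(x))$ for all $x\in S$. The remaining argument is the standard one from~\cite{CRPW}.

Let $\mathcal T$ be the closure of the set of vectors $(x'-x)/\|x'-x\|$ with $x'\neq x$ and $r(x')\leq r(x)$. If it is empty, $x$ is always recovered. Otherwise, $b^\T v\leq0$ for all $b\in\partial r(x)$ and $v\in\mathcal T$, so $w(\mathcal T)\leq\sqrt{\delta(\partial r(x))}$. If $H$ has $M\geq25\,\delta(\partial r(x))$ rows, then~\eqref{Eq:Gordon} gives $\E\min_{v\in\mathcal T}\|Hv\|>\sqrt M/2$. By concentration, this minimum is positive with probability at least $1-e^{-M/8}$, and in that case $r$ recovers $x$. This proves Proposition~\ref{Prop:Each}.

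\paragraph{Proof of Corollary~\ref{Cor:Same}.}
In the notation of Appendix~\ref{Sec:All}, the maximal monotone map $\A$ from Appendix~\ref{Sec:Build} satisfies $\A(x)\supseteq K_x$. Thus $\sqrt m\,\A(x)$ contains $(\sqrt m\,q,a_1)$ for all $\|a_1\|\leq24\sqrt{n_1}$, and so
$$\delta(\sqrt m\,\A(x))\leq(N+2)+9m+1\leq11m.$$
Apply Proposition~\ref{Prop:Transport} to the single map $\sqrt m\,\A$ with weight $1$, and conclude as in the preceding paragraph.

\end{document}
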